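# Common PAC learning: Reaching approximate common knowledge from private examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents can learn a rule separately, but acting on it together requires approximate common knowledge. We determine when the first leads to the second. In our model, $N\ge2$ agents receive independent noise-free samples, and the input distribution and the prior are commonly known. For any $0<p<1$, we show that a bounded sample gives common $p$-belief in an accurate hypothesis, with high probability under every distribution, prior and target, if and only if the concept class has finite threshold dimension $T$. At fixed accuracy and confidence, $\Omega(T)$ examples are necessary and $T^{O(\log T)}$ suffice. Some classes need $T^{\Omega(\log T/\log\log T)}$. Both quasi-polynomial bounds come from new results on half-graphs in walks on the hypercube. It follows that a single neuron with $n$ binary inputs, which each agent learns from $O(n)$ examples, needs $\Omega(2^n)$ examples to be learned in common. When success is averaged over the prior, the same classes are learnable for $p\ge1/N$, and exactly those of finite VC dimension for $p<1/N$. On average, one bit announced publicly by a party who knows the target makes finite VC dimension sufficient for every $p<1$.

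*Keywords:* Neural-symbolic learning systems; Common knowledge; Modal logics; PAC learning; Threshold dimension

## 1. Introduction

Neural-symbolic systems aim to acquire knowledge from examples and then reason with it, a combination that Valiant singled out as a central problem [21]. The Connectionist Modal Logic (CML) of d'Avila Garcez, Lamb and Gabbay [6] carries this programme to several agents. Its testbed is the muddy children puzzle, in which each child is given a network and each network is trained locally.

The puzzle depends on common knowledge, as does simultaneous action in general [10]. In [6], common knowledge is built into the connections, and its explicit treatment is left open (footnote 15). Once rules are learned, this raises a basic question. An agent may be confident of what it has learned, and confident that the others are confident. Can private examples sustain this at all depths at once?

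The accepted approximation to common knowledge is the common $p$-belief of Monderer and Samet [18]. Cripps, Ely, Mailath and Samuelson [5] showed that two agents who each learn a parameter from a fixed finite set also learn it in common, if their signals are conditionally independent or take finitely many values. For fixed finite models with full support, Frick, Iijima and Ishii [9] showed that common learning is asymptotically as fast as the slowest agent's own learning. On the other hand, the electronic mail game [19] and global games [4] show how doubt can spread along a chain of similar situations. These results do not say which concept classes can be learned in common, or from how many examples, in the sense of PAC learning [20]. Work on PAC semantics for multi-agent belief [17] concerns a different task, that of answering epistemic queries from observations.

In this paper, we answer the question for independent noise-free samples, with a commonly known input distribution and prior. Individual learning is governed by the VC dimension, and so is each finite depth of mutual belief. Common learning is governed by the threshold dimension $T$, the length of the longest pattern of nested thresholds in the class. With the other parameters fixed, the number $m$ of examples needed satisfies

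$$\Omega(T)\le m\le T^{O(\log T)},$$

and the exponent on the right is optimal up to a factor $\log\log T$ (Theorem 12). Finite threshold dimension also characterises mistake-bounded learning [12,14] and differentially private learning [1]; see [15] for further equivalences. Common learning therefore joins that family.

The main technical task is to show that a class without long thresholds has no chain of small steps between distant concepts. A qualitative statement of this kind follows from the good sets of Malliaris and Shelah [16], with a bound doubly exponential in $T$. Theorem 10 gives a quasi-polynomial bound, and Theorem 11 shows that no polynomial bound holds.

In Section 2, we define the model. In Section 3, we prove the characterisation and the bounds. In Section 4, we apply them to neurons and logic programs, show what a public announcement achieves, and settle the average case. Section 5 concludes and discusses future work.

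## 2. Preliminaries

In this section, we collect the notions from learning theory and epistemic logic that we use. Logarithms written $\log$ are binary. All distributions have finite support, so no questions of measurability arise.

### 2.1. Concept classes and ladders

A *concept* is a subset of a set $X$ of inputs, such as the inputs on which a network fires. Throughout, $H$ is a class of at least two concepts. Its VC dimension $v$ is the supremum of the sizes of finite sets on which $H$ induces all subsets. A distribution $D$ on $X$ gives the distance $d(g,h)=D(g\triangle h)$.

**Definition 1** (*Ladders*). A *$k$-ladder* consists of points $x_1,\dots,x_k$ and concepts $g_0,\dots,g_k$ such that $x_j\in g_i$ if and only if $j\le i$. The *threshold dimension* $T$ of $H$ is the supremum of the lengths $k$ of ladders with concepts in $H$.

Ladders are also called half-graphs. Clearly $1\le v\le T$. Any $j$ points of a ladder, or any $j+1$ of its concepts, belong to a $j$-ladder inside it. Suppose that no concept of a ladder $\lambda$ contains a point of a ladder $\lambda'$, and that every concept of $\lambda'$ contains all points of $\lambda$. Then we may *stack* $\lambda'$ on $\lambda$: we concatenate them and drop the first concept of $\lambda'$. The result is a ladder whose length is the sum of the two lengths.

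A *sample* for a target $c\in H$ consists of $m$ independent draws from $D$, labelled by $c$. Its *version space* is the set of concepts in $H$ that fit it. We use two known facts, for finite $v$ and $0<\gamma,\beta\le1$.

**(F1)** [2] There is a number $m_0(\gamma,\beta)=O\big((v\log(2/\gamma)+\log(2/\beta))/\gamma\big)$ such that, for all $D$, all $c\in H$ and all $m\ge m_0(\gamma,\beta)$, the version space has diameter at most $\gamma$ with probability at least $1-\beta$.

**(F2)** [11] A subset of $H$ whose pairwise distances exceed $\gamma$ has at most $e(v+1)(2e/\gamma)^v$ members.

### 2.2. Possible worlds and common belief

Fix $N\ge2$ agents and $0<p<1$. A target $c$ is drawn from a prior $\pi$ on $H$. Given $c$, the agents receive independent samples $S_1,\dots,S_N$ of size $m$. The *worlds* are the tuples $(c,S_1,\dots,S_N)$ of positive probability, and agent $i$ cannot distinguish worlds with the same $S_i$. This is a finite Kripke model. An *event* is a set of worlds. For $U\subseteq H$, we write $[U]$ for the event that the target lies in $U$.

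**Definition 2** (*Common $p$-belief* [18]). For an event $A$, let $\mathbf B_i(A)$ be the set of worlds at which $\Pr(A\mid S_i)\ge p$. Put

$$\mathbf E(A)=\bigcap_{i}\mathbf B_i(A),\qquad \mathbf C(A)=\bigcap_{k\ge1}\mathbf E^k(A).$$

In the terms of CML, $\mathbf B_i$ is a threshold neuron that reads the accessible worlds, with conditional probabilities as weights. For $p=1$, it would be the usual knowledge modality. The operator $\mathbf E$ plays the part of the "everybody knows" neuron proposed in [6], and $\mathbf C$ is its stable state under feedback. The following facts are standard [18].

**Lemma 3.** *(a) If $F\subseteq A$ and $F\subseteq\mathbf E(F)$, then $F\subseteq\mathbf C(A)$. (b) The event $F=\mathbf C(A)$ satisfies $F=\mathbf E(F)\subseteq\mathbf E(A)$.*

**Proof.** Part (a) follows by induction, since $\mathbf E$ is monotone. The event $\mathbf B_i(A)$ depends only on $S_i$, and $p>0$, so $\mathbf E(\mathbf E(A))\subseteq\mathbf E(A)$. Hence the finite sets $\mathbf E^k(A)$ decrease to a fixed point, which proves (b). ■

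**Definition 4** (*Common learning*). Let $0<\varepsilon,\delta<1$. For $h\subseteq X$, let $A_h$ be the event that $h$ is within distance $\varepsilon$ of the target. We say that $h$ is *commonly learned* at the worlds of $A_h\cap\mathbf C(A_h)$.

We say that $m$ examples *suffice* if, for all $D$ and $\pi$ and given any target in the support of $\pi$, some $h$ is commonly learned with probability at least $1-\delta$. They *suffice on average* if this holds when the probability is also taken over the target.

Let $m_H$ be the least $m$ that suffices. The class is *commonly learnable* if $m_H$ is finite for all $\varepsilon,\delta$. Common learnability *on average* is defined likewise.

This is the condition that joint action requires. Suppose that an agent gains $1-p$ by acting on $h$ when $h$ is accurate and all the others act too, loses $p$ by acting otherwise, and gets $0$ by abstaining. In a pure equilibrium, the event $F$ that $h$ is accurate and all agents act satisfies $F\subseteq\mathbf E(F)$. So they succeed only where $h$ is commonly learned.

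## 3. Common learning

In this section, we reduce common learning to the geometry of $H$, and then relate that geometry to ladders. We begin with an informal example.

**Example 5.** Two agents learn the threshold of a neuron whose input is uniform on $\{1,\dots,k\}$. From $m\ll k$ examples, each locates the threshold to within about $k/m$. The first agent allows that the second has placed it slightly higher, that the second allows the same of the first, and so on. Every level of belief adds a little drift. The drift accumulates because consecutive thresholds are too close for a sample to tell apart.

### 3.1. Chains of concepts

**Definition 6** (*Stretch*). Given $D$, a *$\gamma$-chain* is a finite sequence in $H$ whose consecutive members are at distance at most $\gamma$. The *$\gamma$-component* of a concept is the set of concepts joined to it by $\gamma$-chains. The *stretch* of $H$ is the least $\rho\in[1,\infty]$ such that, for all $D$ and all $\gamma>0$, the ends of every $\gamma$-chain are at distance at most $\rho\gamma$.

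The uniform distribution on the points of a ladder shows that $\rho\ge T$. The next lemma applies the argument of [5] for independent signals to whole components.

**Lemma 7.** *Let $v<\infty$, $0<\gamma\le 1$, $\beta=\min(\delta,1-p)/N$ and $m\ge m_0(\gamma,\beta)$. Let $G$ be the event that all $N$ version spaces have diameter at most $\gamma$. Given any target $c$, the event $G$ has probability at least $1-\delta$. At every world of $G$ with target $c$:*

*(a) $\mathbf E^k(A_c)$ holds whenever $k\gamma\le\varepsilon$;*

*(b) if the $\gamma$-component of $c$ has diameter at most $\varepsilon$, then every concept of $H$ that fits some agent's sample is commonly learned.*

**Proof.** The probability bound follows from (F1). For $U\subseteq H$, let $U^+$ consist of the concepts of $H$ within distance $\gamma$ of a member of $U$. We claim that

$$G\cap[U]\subseteq\mathbf E(G\cap[U^+]).\tag{1}$$

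At a world on the left, the version space of agent $i$ has diameter at most $\gamma$ and meets $U$. So it lies in $U^+$, and $i$ is certain of $[U^+]$. Given $S_i$ and any target compatible with it, the other version spaces all have diameter at most $\gamma$ with probability at least $1-(N-1)\beta\ge p$. This proves (1).

For (a), apply (1) $k$ times, starting from $U=\{c\}$. For (b), let $U$ be the component of $c$, so that $U^+=U$. A concept $h$ in a version space lies in $U$, and hence $[U]\subseteq A_h$. Now apply Lemma 3(a) to $G\cap[U]$. ■

Thus finite VC dimension gives mutual belief of depth $k$ from a number of examples nearly linear in $k$. The obstruction to common belief is an infection argument in the style of [19].

**Lemma 8.** *Suppose that a $\gamma$-chain $h_0,\dots,h_L$ has $d(h_0,h_L)>2\varepsilon$, and that $m\gamma<p$. Then there is a prior with $h_L$ in its support under which nothing is commonly learned at any world with target $h_L$.*

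**Proof.** By erasing loops, we may assume that the $h_t$ are distinct. Choose $\xi>0$ with $\xi+m\gamma<p$, and let $\pi(h_t)$ be proportional to $\xi^t$. The *rank* of a sample is the least $t$ such that $h_t$ fits it. All concepts that fit a sample give it the same likelihood. So an agent whose sample has rank $t$ gives probability at least $1-\xi$ to the target $h_t$.

Suppose that $F=\mathbf C(A_h)$ is nonempty. Choose a world of $F$ and an agent $i$ so that the rank $t$ of $S_i$ is least, and let $j\ne i$. Throughout $F$, the rank of $S_j$ is at least $t$. If $t>0$, then under the target $h_t$ this requires $S_j$ to meet $h_{t-1}\triangle h_t$. Hence $\Pr(F\mid S_i)\le\xi+m\gamma<p$, contrary to Lemma 3(b).

So $t=0$. Since $\Pr(A_h\mid S_i)\ge p>\xi$, we have $d(h,h_0)\le\varepsilon$. Therefore $d(h,h_L)>\varepsilon$, and $A_h$ fails whenever the target is $h_L$. ■

### 3.2. Finding ladders in chains

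We now bound the stretch in terms of $T$. A chain may look very unlike a ladder, since each point can enter and leave it many times. We first discard points that change much faster than the rest, and then stack short ladders into longer ones.

It is convenient to count points. Fix a *walk*, that is, a sequence $h_0,\dots,h_L$ of subsets of a finite set in which each step changes at most $s$ points, where $s\ge1$. A *segment* is a consecutive part of the walk. It *crosses* a set $Y$ if one of its ends is disjoint from $Y$ and the other contains $Y$. It then crosses every subset of $Y$.

Call an integer $a\ge s$ *$k$-good* if, whenever a segment crosses a set $Y$ with $|Y|\ge a$, there is a $k$-ladder with points in $Y$ and concepts in that segment. The number $s$ is $1$-good.

**Lemma 9.** *Let $K\ge\max(48,\,k+1,\,2\log L)$ be an even integer. If $a$ is $k$-good, then $K^6a$ is $\lceil5k/4\rceil$-good.*

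**Proof.** Let a segment $P$ cross $Y$, where $|Y|\ge K^6a$. Read $P$ from the end that is disjoint from $Y$.

*(a) Discarding fast points.* For $Z\subseteq Y$, a *$Z$-move* is a segment of $P$ whose ends differ on at least $2a$ points of $Z$. Let $M(Z)$ be the largest number of $Z$-moves no two of which share a step. If $|Z|\ge2a$, then $1\le M(Z)\le L$.

Start with $Z=Y$. As long as some $B\subseteq Z$ has $|B|\le|Y|/K$ and $M(Z\setminus B)<M(Z)/2$, delete $B$ from $Z$. After $K/2$ deletions we would have $|Z|\ge|Y|/2$ and $M(Z)<2^{-K/2}L\le1$, which is impossible. So the process stops at a set $Z$ with $|Z|\ge|Y|/2$ and

$$M(Z\setminus B)\ge M(Z)/2\quad\text{for all }B\subseteq Z\text{ with }|B|\le|Y|/K.\tag{2}$$

*(b) Many disjoint ladders.* Fix such a $B$, and take $M(Z\setminus B)$ step-disjoint $(Z\setminus B)$-moves. By (2), one of them, say $Q$, does not contain three step-disjoint $Z$-moves.

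Cut $Q$ from its start, ending each piece as soon as it becomes a $Z$-move. This gives at most two $Z$-moves and a remainder. Within a piece, every concept differs from the first on fewer than $2a+s\le3a$ points of $Z$. So every concept of $Q$ differs from the first concept of $Q$ on fewer than $9a$ points of $Z$.

The ends of $Q$ differ on at least $2a$ points of $Z\setminus B$, so $Q$ crosses a set of at least $a$ of them. We obtain a $k$-ladder with points in $Z\setminus B$ whose $k+1$ concepts all agree, except on at most $9Ka$ points of $Z$ and on points outside $Z$.

Repeat this, taking for $B$ the points used so far, until more than $|Y|/K$ points are used. We obtain at least $|Y|/K^2\ge K^4a$ such ladders with pairwise disjoint sets of points. Let $\lambda$ be one of them, chosen uniformly at random. For every set $B$,

$$\Pr(\lambda\text{ has a point in }B)\le|B|/(K^4a).\tag{3}$$

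Let $Z^*$ consist of the points of $Z$ on which the concepts of $\lambda$ disagree with probability more than $1/3$. By averaging, $|Z^*|\le27Ka$. We can partition $W=Z\setminus Z^*$ into sets $W_0$ and $W_1$ so that:

- each $y\in W_0$ lies in no concept of $\lambda$ with probability at least $1/3$;
- each $y\in W_1$ lies in all concepts of $\lambda$ with probability at least $1/3$.

*(c) Stacking.* Put $b=3K^2a$, and note that $b<|W|$. Let $P_0$ be the longest initial segment of $P$ in which every concept contains at most $b$ points of $W$. Let $P_1$ be the longest final segment in which every concept omits at most $b$ points of $W$. We distinguish three cases.

(i) Some concept of $P_1$ omits at least $a$ points of $W_0$. The segment from that concept to the end of $P$ crosses these points. So there is a $k$-ladder $\lambda'$ with points in $W_0$ and concepts in $P_1$.

Let $B$ consist of $Z^*$ and the points of $W$ omitted by some concept of $\lambda'$. Then $|B|\le27Ka+Kb\le4K^3a$. By (3), the points of $\lambda$ avoid $B$ with probability at least $11/12$. When they do, they lie in every concept of $\lambda'$.

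For each point $y$ of $\lambda'$, the probability that $\lambda$ avoids $B$ and that no concept of $\lambda$ contains $y$ is at least $1/3-1/12=1/4$. For some $\lambda$, this therefore holds for at least $\lceil k/4\rceil$ points $y$. Stack the part of $\lambda'$ with these points on $\lambda$.

(ii) Some concept of $P_0$ contains at least $a$ points of $W_1$. Take a $k$-ladder $\lambda'$ with points in $W_1$ and concepts in $P_0$. Let $B$ consist of $Z^*$ and the points of $W$ contained in some concept of $\lambda'$. As in (i), some $\lambda$ avoids $B$ and has at least $\lceil k/4\rceil$ points of $\lambda'$ in all its concepts. Stack $\lambda$ on that part of $\lambda'$.

(iii) Neither (i) nor (ii) holds. By maximality, the last concept of $P_0$ contains more than $b-s$ points of $W$, and hence more than $b-2a$ points of $W_0$. The segment $P_0$ crosses these points. Remove $k$-ladders from them until fewer than $a$ remain. This gives a family $\mathcal L_0$ of more than $(b-3a)/k>3Ka$ ladders, with disjoint sets of points in $W_0$ and with concepts in $P_0$. In the same way, we obtain a family $\mathcal L_1$ from $W_1$ and $P_1$.

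The concepts of a ladder in $\mathcal L_0$ contain fewer than $Ka$ points of $W_1$ in total. They therefore meet the points of less than a third of the ladders in $\mathcal L_1$. Likewise, the concepts of a ladder in $\mathcal L_1$ omit points of less than a third of the ladders in $\mathcal L_0$. So some pair has neither defect, and it stacks to a $2k$-ladder.

In each case we have a ladder of length at least $\lceil5k/4\rceil$, with points in $Y$ and concepts in $P$. ■

**Theorem 10.** *Every class of finite threshold dimension $T$ has stretch $\rho\le2^{O(\log^2 2T)}$.*

**Proof.** Suppose that the distance between the ends of some chain exceeds $R\ge2$ times its largest step. By a small perturbation, we may assume that $D$ has rational weights. Replace each point by a proportional number of copies. This makes $D$ uniform and does not increase $T$ or $v$.

Let $s$ be the largest number of points changed in a step. After reversing the chain if necessary, the set $X_0=h_L\setminus h_0$ has size $ns$ for some real $n>R/2$. Restrict the class to $X_0$. In the restricted class, choose a shortest walk from $\emptyset$ to $X_0$ whose steps change at most $s$ points, and let $L$ now denote its length.

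By minimality, any two of its concepts with even indices differ on more than $s$ points. So (F2) gives $L\le2e(T+1)(2en)^T$. Hence a single $K=O(T\log2n)$ meets the hypothesis of Lemma 9 for all $k\le T$.

Start from the $1$-good number $s$. After $r=O(\log2T)$ applications of the lemma, $K^{6r}s$ is $k$-good for some $k>T$. There is no such ladder, although the walk crosses $X_0$. So $n<K^{6r}$, and therefore

$$\log n=O\big(\log2T\cdot(\log2T+\log\log2n)\big).$$

Since $\log\log2n=O(\sqrt{\log 2n})$, it follows that $\log n=O(\log^22T)$. As $R<2n$, the theorem follows. ■

### 3.3. Chains without long ladders

We show that Theorem 10 is nearly optimal. The construction crosses one half of the points and then the other. While the first half is being crossed, sparse random noise on the second half prevents long ladders in the two halves from stacking.

**Theorem 11.** *For every large $n$, there is a walk from the empty set to a set of $2^n$ points, changing at most one point per step, whose concepts have threshold dimension $2^{O(\sqrt{n\log n})}$. These concepts form a class of stretch at least $2^n$.*

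**Proof.** Put

$$b=\lceil\sqrt{n\log n}\,\rceil,\qquad J=\lceil n/b\rceil,\qquad \Lambda=(b+3)(b+1)^J,\qquad w=2^{b+1}\Lambda .$$

For $1\le a\le n$, we build a walk $P_a$ of the required kind on $2^a$ points. Let $L_a$ be its length and $T_a$ its threshold dimension. For $a\le b$, the walk adds the points one at a time.

*(a) The construction.* For $a>b$, split the points into halves $X_1$ and $X_2$. Let $u_0,\dots,u_L$ be a copy of $P_{a-1}$ on $X_1$. Split $X_2$ into $2^{a-b}$ groups of size $2^{b-1}$. Let each of the sets $Z_1,\dots,Z_L$, to be chosen below, consist of one point from every group. Put $Z_0=Z_{L+1}=\emptyset$. For $t=0,\dots,L$ in turn, the walk performs two *stages*:

1. It visits $u_t\cup Z_t\cup g$, as $g$ runs through a copy of $P_{a-b}$ on $Z_{t+1}$.
2. It visits $u_t\cup Z_{t+1}\cup g$, as $g$ runs backwards through a copy of $P_{a-b}$ on $Z_t$.

A copy on the empty set is the single concept $\emptyset$. We call $Z_t$ the *floor* of the first stage and $Z_{t+1}$ the floor of the second. If $t<L$, one further step then replaces $u_t$ by $u_{t+1}$. After the last stage comes a *final phase*, which keeps all of $X_1$ and runs $P_{a-1}$ on $X_2$.

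We have $L_a\le2(L+1)L_{a-b}+2L\le6L_{a-1}L_{a-b}$, so

$$\log 6L_a\le\log6L_{a-1}+\log6L_{a-b}.$$

The left side is at most $b+3$ for $a\le b$. This bound grows by a factor of at most $b+1$ over each further block of $b$ indices. Hence $6L_a\le2^\Lambda$ for all $a\le n$. Note also that $|X_2|\le L$.

*(b) The noise.* We choose the sets $Z_t$ so that the following hold, where sets are counted by their indices.

- (N1) Any $w$ of $Z_1,\dots,Z_L$ leave fewer than $w$ points of $X_2$ uncovered.
- (N2) Any $4n$ of the sets $Z_t\cup Z_{t+1}$ have fewer than $w$ points in common.

Choose the $Z_t$ independently and uniformly, and put $\eta=2^{1-b}\le1/4$. A given $Z_t$ misses $w$ given points with probability at most $e^{-\eta w}=e^{-4\Lambda}$. So (N1) fails with probability at most $2^{2\Lambda w}e^{-4\Lambda w}<1/2$.

A given $Z_t\cup Z_{t+1}$ contains $w$ given points with probability at most $(2\eta)^w\le2^{-w}$. Among any $4n$ indices, $2n$ have the same parity, and the corresponding unions are independent. So (N2) fails with probability at most $2^{2n\Lambda}\,2^{nw}\,2^{-2nw}<1/2$. Thus a suitable choice exists.

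*(c) The ladders.* Let $x_1,\dots,x_k$ and $g_0,\dots,g_k$ form a ladder in $P_a$. At most $T_{a-1}$ of its points lie in $X_1$. If fewer than $2w$ lie in $X_2$, then $k\le T_{a-1}+2w$.

Otherwise, let $x_j$ be the $w$-th point of the ladder that lies in $X_2$. Assign each $g_i$ to a stage in which it occurs, or to the final phase.

The concepts $g_0,\dots,g_j$ all omit $w$ later points of $X_2$. Each of $Z_1,\dots,Z_L$ is the floor of two stages, and two stages have an empty floor. By (N1), these concepts come from at most $2w$ stages and the final phase. So they have at most $2w+1$ different intersections with $X_1$. Since $j-w$ of the points $x_1,\dots,x_j$ lie in $X_1$, we get $j\le3w$.

The concepts $g_j,\dots,g_k$ have $w$ points of $X_2$ in common. By (N2), they come from fewer than $8n$ stages and the final phase. A stage supplies at most $T_{a-b}+1$ concepts of a ladder, and the final phase at most $T_{a-1}+1$.

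In both cases,

$$T_a\le T_{a-1}+16nT_{a-b}+3w.$$

We have $T_a\le w$ for $a\le b$. This bound grows by a factor of at most $20nb$ over each further block of $b$ indices. Hence $T_n\le w(20nb)^J=2^{O(\sqrt{n\log n})}$. The uniform distribution gives the claim about the stretch. ■

### 3.4. The characterisation

We can now prove the main result.

**Theorem 12.** *Let $N\ge2$ and $0<p<1$. A class is commonly learnable, in the sense of Definition 4, if and only if its threshold dimension $T$ is finite. Moreover, for $0<\varepsilon\le1/3$ and $0<\delta<1$:*

*(a) Every class of finite threshold dimension satisfies*

$$\frac{p\,(T-1)}{3\varepsilon}\ \le\ m_H\ \le\ \frac{2^{O(\log^22T)}}{\varepsilon}\,\log\frac{N}{\varepsilon\delta(1-p)} .$$

*(b) For every large $T$, some finite class of threshold dimension at most $T$ has*

$$m_H\ge p\,T^{\,\Omega(\log T/\log\log T)}.$$

*All implied constants are absolute.*

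**Proof.** With $\gamma=\varepsilon/\rho$, every $\gamma$-component has diameter at most $\varepsilon$. By Lemma 7(b), $m_0(\varepsilon/\rho,\beta)$ examples suffice. Theorem 10 and $v\le T$ give the upper bound.

For the lower bound, take a $k$-ladder with $k\ge2$. Give mass $\gamma=3\varepsilon/(k-1)$ to each of $x_2,\dots,x_k$, and the remaining mass to $x_1$. Then $g_1,\dots,g_k$ is a $\gamma$-chain whose ends are at distance $3\varepsilon$. Lemma 8 gives $m_H\ge p(k-1)/(3\varepsilon)$. This proves (a), and also that $m_H$ is infinite when $T$ is.

For (b), apply Theorem 11 with $n=\lfloor\alpha\log^2T/\log\log T\rfloor$, where $\alpha>0$ is a small constant. The resulting class has threshold dimension at most $T$. Under the uniform distribution, its walk is a $2^{-n}$-chain whose ends are at distance $1$. Lemma 8 gives $m_H\ge p2^n$. ■

By Lemma 7(b), the upper bound applies to the output of any training method that returns a member of $H$ fitting the sample. The lower bounds concern exact posterior beliefs, so more computation cannot avoid them.

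## 4. Learning among the muddy children

In this section, we return to the setting of [6], where each child has a network that learns clauses and a caretaker makes a public announcement. We also show that the obstruction does not depend on the very uneven priors of Lemma 8.

### 4.1. Neurons and logic programs

**Corollary 13.** *Let $H$ be the class of threshold neurons with $n$ binary inputs, or the class of definite programs with at most $n$ clauses, one head, and bodies over $n$ input atoms. For $\varepsilon\le1/3$, we have $m_H\ge p(2^n-1)/(3\varepsilon)$. Threshold neurons with one real input are not commonly learnable.*

**Proof.** Read an input as an $n$-bit integer $x$. The concepts $\{x:x\ge\theta\}$, for $\theta=2^n,\dots,0$, form a $2^n$-ladder. Each is computed by one neuron whose weights are powers of two.

For $\theta\ge1$, we have $x\ge\theta$ exactly when there is a position at which $\theta-1$ has a $0$, such that $x$ has a $1$ there and at every more significant position where $\theta-1$ has a $1$. This takes at most $n$ clauses. For $\theta=0$, one fact is enough. With a real input, there are ladders of every length. Now apply Theorem 12. ■

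The two classes with binary inputs have VC dimensions $n+1$ and $O(n^2)$. By Lemma 7(a), polynomially many examples give mutual belief to any polynomial depth. Common belief needs exponentially many.

### 4.2. The caretaker's announcement

In the puzzle, the caretaker may announce something that every child already knows, and yet the announcement changes what they can deduce. A similar effect occurs here. We use the random partition method of [3,7].

**Lemma 14.** *Let $v<\infty$ and $0<\alpha<1$. Put $\nu=e(v+1)(8e/\varepsilon)^v$ and $\gamma=\varepsilon\alpha/(8(1+\ln\nu))$. For all $D$ and $\pi$, the support of $\pi$ has a partition into cells of diameter at most $\varepsilon$ with the following property. The set $U$ of concepts in the support that are at distance more than $\gamma$ from every cell but their own has $\pi(U)\ge1-\alpha$.*

**Proof.** Choose as *centres* a maximal subset of the support with pairwise distances above $\varepsilon/4$. By (F2), there are at most $\nu$ centres. Order them at random, and draw $R$ uniformly from $[\varepsilon/4,\varepsilon/2]$. Assign each concept of the support to the first centre within distance $R$ of it.

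Fix $c$, and let $y$ be the first centre within distance $R+\gamma$ of $c$. If $d(c,y)\le R-\gamma$, then every concept of the support within distance $\gamma$ of $c$ is assigned to $y$, so $c\in U$. Otherwise, $|R-d(c,y)|\le\gamma$, and $y$ precedes all other centres that are at least as close to $c$. For the $j$-th closest centre, this has probability at most $8\gamma/(\varepsilon j)$. Summing over $j$ gives $\Pr(c\notin U)\le\alpha$. Averaging over $c\sim\pi$ shows that some partition works. ■

**Theorem 15.** *Let $v<\infty$. For all $D$ and $\pi$, there is a set $U\subseteq H$ with $\pi(U)\ge1-\delta$ and the following property. If a caretaker announces publicly and truthfully whether the target lies in $U$, then some hypothesis is commonly learned with probability at least $1-2\delta$, on average over the target. The number of examples needed is $v^2/(\varepsilon\delta)$, up to factors logarithmic in $v$, $N$, $1/\varepsilon$, $1/\delta$ and $1/(1-p)$.*

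**Proof.** Apply Lemma 14 with $\alpha=\delta$. A positive announcement restricts the model to $[U]$, which is the model for the class $U$ and the prior $\pi(\cdot\mid U)$. Every $\gamma$-component of the class $U$ lies in one cell. Apply Lemma 7(b) to this class, with $m=m_0(\gamma,\beta)$. ■

### 4.3. Learning on average

Without an announcement, ladders remain an obstacle even under a nearly uniform prior. The proof adapts translation and potential arguments from global games [4,8], and covers the boundary value $p=1/N$.

**Lemma 16.** *Let $p\ge1/N$, $\varepsilon\le1/(50N)$ and $k\ge50N$. Let $D$ be uniform on the points of a $k$-ladder, and let $\pi(g_t)$ be proportional to $z^t$, where $z=1+1/k$. If some $h$ is commonly learned at a world with target $g_r$, where $k/3\le r\le2k/3$, then*

$$m\ge\frac{(p-1/N)\,k}{N}\qquad\text{and}\qquad m\ge\frac{\sqrt k}{12N}.$$

**Proof.** The indices $t$ for which $g_t$ fits a sample form an interval $I$. The posterior on $I$ is proportional to $z^t$, and these weights differ by a factor of at most $e$. Put $F=\mathbf C(A_h)$. Say that $I$ *occurs* for agent $i$ if it is the interval of $S_i$ at some world of $F$.

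*(a) The intervals that occur.* The set $V=\{t:d(g_t,h)\le\varepsilon\}$ contains $r$ and has diameter at most $2\varepsilon k\le k/50$. Also $|V|\le2\varepsilon k+1\le3k/(50N)$. An interval that occurs gives $V$ probability at least $1/N$. So it meets $V$ and has at most $eN|V|<k/6$ elements. In particular, it contains neither $0$ nor $k$.

Let $I=\{a,\dots,a+\ell-1\}$ contain neither $0$ nor $k$, and let $t\in I$. A sample for $g_t$ has interval $I$ exactly when it includes $x_a$ and $x_{a+\ell}$ but no point between them. The probability $q_\ell$ of this depends only on $\ell$. Taking $a=1$ for the first inequality below, and $t=r$ for the second, we obtain

$$\sum_{\ell<k/6}q_\ell\le m/k,\qquad\sum_{\ell<k/6}\ell\, q_\ell\le1.\tag{4}$$

*(b) A potential.* Consider all intervals of integers obtained by shifting an interval that occurs for $i$ to the left, by any amount including zero. For $t\in\mathbb Z$, let $f_i(t)$ be the sum of $q_{|I|}$ over the distinct such intervals $I$ that contain $t$. By (4), $0\le f_i\le1$. The function $f_i$ vanishes for large $t$, but not identically.

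Let $\mathcal R_i$ contain the rightmost interval of each size that occurs for $i$. Then

$$\Delta_i(t):=f_i(t)-f_i(t+1)=\sum_{I\in\mathcal R_i,\ t\in I}q_{|I|}\ \in\ [0,m/k].$$

Under the target $g_t$, agent $j$ receives an interval that occurs for $j$ with probability at most $f_j(t)$. Since $F=\mathbf E(F)$, every $I\in\mathcal R_i$ therefore satisfies

$$\sum_{t\in I}z^t\Big(\prod_{j\ne i}f_j(t)-p\Big)\ge0 .$$

Multiply by $q_{|I|}$, and sum over $I$ and $i$:

$$\sum_tz^t\sum_i\Delta_i(t)\Big(\prod_{j\ne i}f_j(t)-p\Big)\ge0.\tag{5}$$

Let $\Pi=\prod_if_i$ and $f=\frac1N\sum_if_i$. Changing one factor at a time gives

$$\Pi(t)-\Pi(t+1)\ge\sum_i\Delta_i(t)\Big(\prod_{j\ne i}f_j(t)-Nm/k\Big).$$

Put $\kappa=Np-N^2m/k$ and $\Phi=\Pi-\kappa f$. Then (5) implies

$$0\le\sum_tz^t\big(\Phi(t)-\Phi(t+1)\big)=(1-1/z)\sum_tz^t\Phi(t),$$

where all sums converge absolutely. By the inequality of the arithmetic and geometric means, $\Pi\le f^N\le f^2$. Hence

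$$\kappa\sum_tz^tf(t)\le\sum_tz^tf(t)^2.\tag{6}$$

Thus $\kappa\le1$, which is the first bound.

*(c) The second bound.* We have $m\ge1$, since some $q_\ell$ is positive, and we may assume that $m\le k/4$. We claim that the terms with $f(t)<1/2$ make up a share of at least $1/(65m)$ of $\sum_tz^tf(t)$.

This is clear if there are no other terms. Otherwise, let $t_0$ be the last index with $f(t_0)\ge1/2$. The terms with $t\le t_0$ sum to at most $(k+1)z^{t_0}\le2kz^{t_0}$. At the next $\lfloor k/4m\rfloor\ge k/8m$ indices, we have $f\ge1/4$, so these terms sum to at least $kz^{t_0}/(32m)$. The claim follows.

Now (6) gives $\kappa\le1-1/(130m)$. Since $\kappa\ge1-N^2m/k$, we obtain $m^2\ge k/(130N^2)$. ■

Below $1/N$, we use the critical path theorem of Kajii and Morris [13]. It states that, under a common prior and for $Np<1$, every event $A$ satisfies

$$1-\Pr(\mathbf C(A))\le\frac{1-p}{1-Np}\,\big(1-\Pr(A)\big).\tag{7}$$

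**Theorem 17.** *For $1/N\le p<1$, a class is commonly learnable on average if and only if its threshold dimension is finite. For $0<p<1/N$, it is commonly learnable on average if and only if its VC dimension is finite.*

**Proof.** Let $p\ge1/N$. Sufficiency follows from Theorem 12. In Lemma 16, the targets $g_r$ with $k/3\le r\le2k/3$ have prior probability at least $1/(4e)>1/11$. For $\delta\le1/11$, arbitrarily long ladders therefore rule out every $m$.

Let $p<1/N$ and $v<\infty$. Apply Lemma 14 with $\alpha=\delta(1-Np)/2$, and take $m\ge m_0(\gamma,\alpha/N)$. Let $A$ be the event that each agent's posterior is supported in a single cell. It holds when the target is in $U$ and all version spaces have diameter at most $\gamma$. So $\Pr(A)\ge1-2\alpha$, and (7) gives $\Pr(\mathbf C(A))\ge1-\delta$.

At a world of $\mathbf C(A)$, each agent gives $A$ positive probability, and is therefore certain of the target's cell. For each cell $Q$, the event $F=\mathbf C(A)\cap[Q]$ thus satisfies $F\subseteq\mathbf E(F)$. By Lemma 3(a), any $h\in Q$ is commonly learned throughout $F$.

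Finally, let $v=\infty$ and $\varepsilon<1/2$. Take $D$ uniform on $k$ points, and $\pi$ uniform on $2^k$ concepts that induce all subsets of them. Given $S_1$, at least $k-m$ labels are independent fair bits. For large $k$, we have $\Pr(A_h\mid S_1)<p$ for every $h$ and every $S_1$, so nothing is commonly learned. ■

## 5. Conclusions and future work

We have characterised the concept classes that separately trained agents can learn in common from independent noise-free examples, when the input distribution and the prior are commonly known. They are the classes of finite threshold dimension. That dimension determines the number of examples up to a quasi-polynomial, and cannot determine it up to a polynomial. For systems such as CML, this separates what local training can supply from what has to be made public. Fitting the examples yields each finite level of mutual belief at moderate cost. Common belief can cost exponentially more, already for one neuron. On average, a single announcement from an informed caretaker removes that cost.

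Several questions remain. A factor $\log\log T$ separates the exponents in Theorem 12. The superpolynomial lower bound uses the worst-case target, and we do not know whether polynomially many examples in $T$ suffice on average. Noisy labels are not covered, and neither are correlated samples, such as overlapping views of one scene. Finally, our results count examples only. It would be useful to know for which networks the caretaker's announcement can be computed efficiently.
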